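# Annealing in a Gradient Cone: Convergence and the Morse–Sard Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

GO-POLARS with cooling is a form of simulated annealing whose search directions are oriented by the gradient. Its existing convergence theory assumes weak reversibility. We ask what happens when the search never points almost straight uphill, so that this assumption can fail.

We work on a compact component of a regular sublevel set in $\mathbb R^d$, $d\ge2$. Proposals fill a sector of radius $\gamma$ about the negative gradient, with a fixed half-angle strictly between $\pi/2$ and $\pi$. The algorithm is called consistent if its limiting error under slow cooling tends to zero with $\gamma$.

We prove that it is consistent for every $C^k$ objective if and only if $k\ge d$. For a $C^3$ Morse objective, we show that the energy differences it assigns to local minima are correct up to $O(\gamma^3)$, and that the exponent 3 is sharp.

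# Chapter 1. Introduction

Steepest descent searches in one direction, while standard simulated annealing searches in all of them. Gradient Oriented Polar Random Search (GO-POLARS) [2] lies between the two, since it draws a random direction in polar coordinates about the negative gradient.

Gao [1] added a Metropolis acceptance rule and a cooling schedule, and studied convergence on a finite state space under two conditions. The $\varepsilon$-condition (EC) bounds the positive proposal probabilities from below. Weak reversibility (WR) asks that a journey made below a given cost level can be undone below the same level. Gao also remarks that (WR) can fail in the limiting case of steepest descent.

## 1.1 In pursuit of a narrower search

How many directions can be discarded without losing the global optimum? Suppose that proposals have length less than $\gamma$ and make an angle less than $\alpha$ with $-\nabla f$.

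The two ends of the range are easy. If $\alpha=\pi$ and the proposal is uniform, the stationary law is the Gibbs law, which concentrates on the global minima for every $\gamma$. If $\alpha\le\pi/2$, take a radial $f$ whose minimum is at the origin but which decreases outwards on some shell. Every proposal made in the shell increases $|x|$, so small steps never cross it inwards.

We treat the remaining range $\pi/2<\alpha<\pi$, in dimension $d\ge2$, on a compact domain bounded by a regular level set. The chain can now reach every region by zigzagging. One might expect that discarding a very narrow cone of uphill directions is harmless. For every such $\alpha$ we prove the following.

1. If $f$ is $C^1$ and its critical values have measure zero, the error under slow cooling tends to zero with $\gamma$. This covers every $f\in C^d$ (Theorem 3.6).
2. For every real $k$ with $1\le k<d$ there is an $f\in C^k$ on which the error under slow cooling exceeds a fixed positive constant for all small $\gamma$ (Theorem 4.4).
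3. For a $C^3$ Morse function, energy differences between local minima are distorted by $O(\gamma^3)$, and this order is attained (Theorems 3.10 and 4.2).

The source of the error is a saddle that can be jumped at a lower height in one direction than in the other. A small well behind such a saddle admits the chain at one level and releases it at a higher one. In the stationary distribution this lift costs nothing. Lifts occur only near critical values, and they can cover a whole interval of levels when the Morse–Sard theorem fails.

## 1.2 Contents of this paper

Chapter 2 reviews earlier work. Chapter 3 defines the algorithm and proves the positive results. Chapter 4 constructs the examples that show them to be sharp. Chapter 5 gives a summary and states the limitations.

# Chapter 2. Survey of Literature

## 2.1 Convergence of annealing

On a finite space satisfying (WR), Hajek [3] determined which cooling schedules reach the global optimum. Faigle and Kern [4] proved that the stationary distributions concentrate there under (EC) and (WR). Without (WR), the chain minimizes a *virtual energy* given by the spanning-tree formula of Freidlin and Wentzell [5]. See Trouvé [6] and Catoni [7]. We use that formula, and the reduction to local minima in Proposition 3.8 follows the method of [5, Chapter 6].

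In continuous space, convergence theorems such as those of Bélisle [8] and Gerber and Bornn [9] use proposals that can reach every part of the domain. Azizian, Iutzeler, Malick and Mertikopoulos [10] show that stochastic gradient descent minimizes an energy that may differ from the objective. Their limit is that of a vanishing step, with no acceptance rule. We know of no earlier estimate of the error caused by restricting annealing to a gradient cone.

## 2.2 Critical values

The critical values of $f:\mathbb R^d\to\mathbb R$ have measure zero if $f\in C^d$ (Morse [11]), and even if $f\in C^{d-1,1}$ (Bates [12]). Whitney [13] showed that $C^{d-1}$ is not enough. The Morse–Sard theorem is already used in stochastic approximation to prove convergence to the critical set [16]. Here it decides which minimum is selected.

The self-similar rearrangement of balls in Section 4.3 is borrowed from counterexamples to Sard's theorem by Kaufman [14] and by Goldstein, Hajłasz and Pankka [15].

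# Chapter 3. GO-POLARS in a Cone and Its Convergence Properties

We first describe the stationary distributions at low temperature by an energy $W$. We then compare $W$ with $f$, for general objectives in Section 3.3 and for Morse functions in Section 3.4.

## 3.1 Set-up

The algorithm has the following ingredients.

1. A function $f\in C^1(\mathbb R^d)$, $d\ge2$, and a compact connected component $D$ of $\{f\le h\}$, with $\nabla f\neq0$ on $D\cap\{f=h\}$. The interior $D^\circ$ is then connected. We put $f^*=\min_Df$. Level sets and critical values refer to $D$.
2. A half-angle $\alpha\in(\pi/2,\pi)$ and a step bound $\gamma>0$.
3. The sectors
$$S(x)=\{y:\ 0<|y-x|<\gamma,\ \ \angle(y-x,-\nabla f(x))<\alpha\}.$$
At critical points, any measurable choice of axis is allowed.
4. A proposal density $q(x,\cdot)$ that vanishes off $S(x)$ and lies between $\varepsilon$ and $1/\varepsilon$ on $S(x)$, for some $\varepsilon>0$. This is our form of (EC).
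5. Temperatures $T_n>0$.

One iteration runs as follows.

1. Draw $Y$ from $q(X_n,\cdot)$.
2. If $Y\in D$, set $X_{n+1}=Y$ with probability $\exp\{-(f(Y)-f(X_n))^+/T_n\}$.
3. In all other cases set $X_{n+1}=X_n$.

Let $P_T$ be the transition kernel at temperature $T$. A *move* is a pair $(x,y)$ with $x\in D$ regular and $y\in S(x)\cap D^\circ$. This is an open condition. The *height* of the move is $\max(f(x),f(y))$ and its *ascent* is $(f(y)-f(x))^+$. A *path* is a finite succession of moves, and its ascent is the sum of their ascents.

The letters $\kappa,C,K$ denote positive constants that never depend on $T$. For non-integer $k$, $C^k$ denotes the Hölder class.

## 3.2 Quasi-stationary distributions and their energies

**Proposition 3.1.** *Let $\bar B(z,t)\subset D^\circ$, $0<t'\le t<\gamma$, and $L=\sup_{B(z,t)}|\nabla f|$. From any $x\in B(z,t)$, with probability at least $\kappa e^{-C_\alpha tL/T}$, the chain enters $B(z,t')$ within $K$ steps, without leaving $B(z,t)$ and with ascent at most $C_\alpha tL$. Moreover, the proposal from $x$ lies in $B(z,t)$ with probability at least $\kappa$. Here $C_\alpha$ depends only on $\alpha$, and $\kappa,K$ do not depend on $x$.*

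*Proof.* Put $\sigma=|\cos\alpha|/2$. For any axis and any unit vector $v$, the permitted unit directions $u$ with $\langle u,v\rangle>\sigma$ form a nonempty open set. By compactness its measure is bounded below.

Let $v$ point from $x$ to $z$, and take a step length between $\sigma|x-z|/2$ and $\sigma|x-z|$. The distance to $z$ is multiplied by at most $(1-3\sigma^2/4)^{1/2}$. While $|x-z|\ge t'/2$, these proposals have probability bounded below. Repeating them reaches $B(z,t')$ in boundedly many steps, of total length at most $C_\alpha t$. This bounds the ascent and hence the acceptance probabilities.

For the last assertion, use one such step if $|x-z|\ge t/2$, and any step shorter than $t/2$ otherwise. □

**Proposition 3.2.** *The kernel $P_T$ has a unique stationary distribution $\pi_T$. There is an $R<\infty$ such that, if*
$$T_n\to0,\qquad T_n\ge R/\log n\ \text{ for large } n,\qquad |T_{n+1}^{-1}-T_n^{-1}|=O(1/n),\tag{3.1}$$
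*then $\|\mathrm{Law}(X_n)-\pi_{T_n}\|_{TV}\to0$ from every starting point.*

*Proof.* Choose a small ball $O$ about a regular interior point, such that a fixed ball $O'\subset D$ lies in $S(x)$ for all $x\in O$. From near $\partial D$, a descending step enters a fixed compact subset of $D^\circ$ with probability bounded below. From there, Proposition 3.1 applied along finitely many chains of balls brings the chain to $O$ and holds it there. Hence, for some $K$ and $R_0$,
$$P_T^K(x,\cdot)\ge\kappa e^{-R_0/T}\,\mathrm{Leb}|_{O'}\qquad(x\in D).$$
This Doeblin condition gives existence and uniqueness.

Take $R=4R_0$. Since $\|P_T(x,\cdot)-P_{T'}(x,\cdot)\|_{TV}\le C|1/T-1/T'|$, freezing the temperature at $T_n$ during the last $\lfloor n^{1/3}\rfloor$ steps changes the law of $X_n$ by $O(n^{-1/3})$. The frozen chain ends within $(1-\kappa n^{-1/4})^{\lfloor n^{1/3}/K\rfloor}\to0$ of $\pi_{T_n}$. □

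Following [1], we call $\pi_T$ the quasi-stationary distribution. A schedule satisfying (3.1) is called *slow*. For example, $T_n=(\log n)^{-1/2}$ is slow for every problem.

**Definition 3.3.** A *virtual energy* is a lower semicontinuous $W:D\to[0,\infty]$ such that, along some sequence $T\to0$,
$$\liminf T\log\pi_T(O)\ge-\inf_OW,\qquad \limsup T\log\pi_T(E)\le-\inf_EW$$
for all relatively open $O$ and closed $E$.

Since $D$ is compact, every sequence $T\to0$ has a subsequence with a virtual energy [17, Section 4.1]. Thus $\pi_T(E)\to0$ whenever every virtual energy is positive on the closed set $E$. Covering $E$ by small balls also gives, for continuous $\psi$ and along the defining sequence,
$$\limsup T\log\int_Ee^{-\psi/T}d\pi_T\le-\inf_E(W+\psi).\tag{3.2}$$

**Proposition 3.4.** *Every virtual energy has the following properties.*

*(i) $W(y)\le W(x)+(f(y)-f(x))^+$ for every move $(x,y)$.*

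*(ii) $W$ is locally Lipschitz on $D^\circ$, and $\limsup_{y\to x}|W(y)-W(x)|/|y-x|\le C_\alpha|\nabla f(x)|$.*

*(iii) Near each regular point of $D^\circ$, $W=w\circ f$ with $w$ nondecreasing and 1-Lipschitz.*

*Proof.* Stationarity gives $\pi_T(O')\ge\pi_T(O)\inf_{x\in O}P_T^K(x,O')$ for any $K$. Shrinking $O$ and $O'$ to the ends of a move gives (i). The same inequality with Proposition 3.1 gives (ii), and the Doeblin bound shows that $W$ is finite somewhere in $D^\circ$, hence everywhere in $D^\circ$.

Near a regular point, take a convex chart in which $f$ is a coordinate. If $f(y)<f(x)$, a fine polygon inscribed in the chart segment from $x$ to $y$ is a descending path. So $W(y)\le W(x)$, and by continuity $W=w\circ f$ with $w$ nondecreasing. Short moves at an angle in $(\pi/2,\alpha)$ from $-\nabla f$ realize every small increase of $f$. By (i), $w$ is 1-Lipschitz. □

## 3.3 Convergence when the critical values have measure zero

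A *contour* is a connected component of a level set. Let $[c_0,c_3]$ consist of regular values below $h$, and let $E$ be a component of $f^{-1}[c_0,c_3]$. Then $E$ is the product of a contour and an interval. By Proposition 3.4, $W=w\circ f$ throughout $E$.

**Proposition 3.5.** *Fix $c_0<c_1<c_2<c_3$. For all sufficiently small $\gamma$, depending only on $f$, $E$ and these levels, $w$ has slope 1 on $[c_1,c_2]$.*

*Proof.* By the Jordan–Brouwer theorem, each contour in $E$ separates $\mathbb R^d$. Thus $E'=E\cap\{c_1<f<c_2\}$ divides the rest of $D$ into disjoint compact sets $D_-$ and $D_+$, adjacent to the levels $c_1$ and $c_2$ respectively. Take $\gamma<\mathrm{dist}(D_-,D_+)$ so small that the $2\gamma$-neighbourhood of $E'$ lies in $E$.

Fix $\eta\in(0,1)$ and put $\lambda=(1-\eta)/T$. For $x$ within $\gamma$ of $E'$, write $\Delta=f(Y)-f(x)$. Then
$$\mathbb E_xe^{\lambda(f(X_1)-f(x))}-1\le\mathbb E[e^{-\eta\Delta/T};\Delta>0]-\mathbb E[1-e^{\lambda\Delta};\Delta<0].\tag{3.3}$$
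The first term tends to zero uniformly in $x$, because $q$ is bounded and $f$ is regular on $E$. The second is bounded below by a positive constant. So for small $T$, $e^{\lambda f(X_n)}$ is a supermartingale in this region. From a point $x\in D_-$ within $\gamma$ of $E'$, the chain therefore reaches $D_+$ before returning to $D_-$ with probability at most $e^{-\lambda(c_2-f(x))}$.

Let $J$ be the stationary frequency of passages from $D_-$ to $D_+$. We have shown that
$$J\le\int_{D_-\cap E}e^{-\lambda(c_2-f)}d\pi_T.$$
By (3.2) and the Lipschitz bound on $w$,
$$\limsup T\log J\le-w(c_1)-(c_2-c_1)+\eta(c_2-c_0).$$

Passages in the two directions alternate, so $J$ is also the frequency of passages from $D_+$ to $D_-$. Let $O$ be a small ball about a point of $E$ at level $c\in(c_2,c_3)$. From $O$, the chain descends to $D_-$ within $K$ steps with probability at least $\kappa$. Hence $J\ge\kappa\pi_T(O)/K$, and $\liminf T\log J\ge-w(c)$.

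Letting $c\downarrow c_2$ and $\eta\downarrow0$ gives $w(c_2)-w(c_1)\ge c_2-c_1$. Since $w$ is 1-Lipschitz, the claim follows. □

**Theorem 3.6.** *Suppose that the critical values of $f$ have measure zero, as they do when $f\in C^{d-1,1}$. For every $\delta>0$ there is a $\gamma_0=\gamma_0(f,D,\alpha,\delta)>0$ such that, for $\gamma<\gamma_0$, every slow schedule and every starting point,*
$$\mathbb P\big(f(X_n)\ge f^*+\delta\big)\to0.$$

*Proof.* Let $\gamma_j\to0$, let $W_j$ be a virtual energy for any proposal with step bound $\gamma_j$, and put $g_j=W_j-f$. By Proposition 3.4(ii), the $g_j$ are locally Lipschitz on $D^\circ$ with a common constant. Consider $x\in D^\circ$.

- If $f(x)$ is a regular value, Proposition 3.5 gives $\nabla g_j(x)=0$ for large $j$.
- If $x$ is a critical point, Proposition 3.4(ii) gives $\nabla g_j(x)=0$ for all $j$.
- The remaining points are regular points with a critical value. They form a null set, by Fubini's theorem in charts where $f$ is a coordinate.

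Thus $\nabla g_j\to0$ boundedly and almost everywhere. After subtracting constants, the $g_j$ are precompact for locally uniform convergence, and every limit is constant. Their oscillation on each compact subset of $D^\circ$ therefore tends to zero.

We may assume that $[h-\delta,h]$ consists of regular values and that $f^*+\delta<h-\delta$. Comparing with a global minimizer, where $W_j\ge0$, we find that $W_j\ge\delta/2$ on $\{f^*+\delta\le f\le h-\delta\}$ for large $j$. Every higher point has a descending path into this set, so the bound holds there too by Proposition 3.4(i).

Hence $\pi_T\{f\ge f^*+\delta\}\to0$ for all small $\gamma$. Proposition 3.2 completes the proof. □

## 3.4 The order of the error for Morse functions

### 3.4.1 A quantitative form of weak reversibility

Consider a finite, strongly connected directed graph with real edge weights $H$. Let $A(m)$ be the least weight of a spanning tree directed towards the vertex $m$. Keep all the vertices and only the edges with $H<c$. Let $N_s(c)$ and $N_w(c)$ be the numbers of strong and weak components of the resulting graph.

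**Proposition 3.7.** $\displaystyle\ \max A-\min A\le\int_{\mathbb R}\big(N_s(c)-N_w(c)\big)\,dc.$

*Proof.* Shift the weights to be positive. The weight of a tree is then $\int_0^\infty\#\{\text{its edges with }H\ge c\}\,dc$. For every spanning tree the integrand is at least $N_w(c)-1$. It suffices to build, for each root $m$, a tree whose integrand is at most $N_s(c)-1$ for all $c$.

We use induction on the number of vertices. Let $c_1$ be the least value for which the edges with $H\le c_1$ make the graph strongly connected. Contract the strong components of $\{H<c_1\}$. On the contracted graph choose a tree directed towards the component of $m$, using edges with $H\le c_1$. Root the component of $m$ at $m$, and every other component at the vertex from which its chosen edge leaves. Apply the induction inside each component.

For $c\le c_1$, the resulting tree has at most $(N_s(c_1)-1)+(N_s(c)-N_s(c_1))$ edges with $H\ge c$. For $c>c_1$ it has none. □

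In the finite set-up of [1] with a fixed proposal matrix, give each edge the larger of the costs at its ends. The integral then vanishes exactly under (WR). By the tree formula recalled below, it bounds the excess cost of every state that retains mass as $T\to0$.

### 3.4.2 Reduction to the local minima

For the rest of this chapter, $f$ is $C^3$ and Morse. Let $\mathcal M$ be its finite set of local minima, and put $B_m=B(m,\rho)$ for small $\rho$. For $m\ne m'$, let $V_\rho(m,m')$ be the infimum of the ascents of paths from $B_m$ to $B_{m'}$. It increases as $\rho\downarrow0$ and stays bounded, by Proposition 3.1. Define
$$H(m,m')=f(m)+\lim_{\rho\downarrow0}V_\rho(m,m'),$$
and let $A$ be the corresponding tree weight on $\mathcal M$.

**Proposition 3.8.** *The measures $\pi_T$ concentrate on $\mathcal M$ as $T\to0$. Every virtual energy satisfies $W=f+A+\mathrm{const}$ on $\mathcal M$.*

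*Proof.* Put $B=\bigcup B_m$. From any point outside $B$, the chain lowers $f$ by at least $\kappa$ with probability at least $\kappa$. Away from critical points this follows by compactness. Near a saddle or a maximum, let $v$ be an eigenvector of the Hessian with negative eigenvalue. The sector contains a fixed cap of directions about one of $\pm v$, and we use steps of a fixed small length in that cap.

The expected ascent in one step is at most $\sup_{\Delta>0}\Delta e^{-\Delta/T}\le T$. In stationarity it equals the expected descent. So $\pi_T(D\setminus B)\le T/\kappa^2$, which is the first assertion. The same descent estimate shows that return times to $B$ have geometric tails, uniformly in $T$.

Let $\tau$ be the time of the $K$-th return to $B$, where $K$ is large and fixed. Let $\bar p(m,m')$ be the probability that $X_\tau\in B_{m'}$ when $X_0$ has law $\pi_T(\cdot\mid B_m)$. The vector $(\pi_T(B_m))$ is stationary for $\bar p$. We claim that
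$$-V_\rho-C\rho^2\le\liminf T\log\bar p\le\limsup T\log\bar p\le-V_\rho\qquad(m\ne m').\tag{3.4}$$

For the lower bound, choose a nearly optimal path. Steer to a small ball about its first point, at a cost $O(\rho^2)$ by Proposition 3.1. Follow the path closely, and then remain in $B_{m'}$ until time $\tau$.

For the upper bound, note that the stationary chain almost surely avoids the critical points, so it must ascend by at least $V_\rho$. Level sets are null, so the first term on the right of (3.3) tends to zero uniformly on $D$, when only proposals in $D$ are counted. The exponential Markov inequality gives, for any $L$,
$$\bar p(m,m')\le\mathbb P(\tau>L/T)+e^{-(1-\eta)V_\rho/T}(1+o(1))^{L/T}.$$
The first term is at most $Ce^{-\kappa L/T}$. Taking $L$ large and $\eta$ small proves (3.4).

By the Markov chain tree theorem [5, Chapter 6, §3], $\pi_T(B_m)$ is proportional to the sum, over trees directed towards $m$, of the products of $\bar p$ along the edges. Every vertex except $m$ starts exactly one edge. Inserting (3.4) and letting $\rho\downarrow0$ gives the formula. □

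We need two facts about $H$. Basins refer to the flow of $-\nabla f$, and their union is open and dense.

**(a)** *A move from the basin of $m$ to the basin of $m'$ has height at least $H(m,m')$.*

Indeed, a gradient line can be descended by moves, and it can also be climbed by moves that all go uphill. To climb it, cut it into short chords and displace each midpoint, perpendicularly to the gradient, by a large fixed multiple of the chord length. Now climb from near $m$, make the given move, and descend towards $m'$.

**(b)** *In the graph $\{H<c\}$, a minimum $m$ leads to another minimum $m'$ exactly when the component of $\{f<c\}$ containing $m$ equals that containing $m'$, or leads to it through moves between components.*

If $H(m,m')<c$, a nearly optimal path stays in $\{f<c\}$. Conversely, Proposition 3.1 supplies paths between any two nonempty open subsets of one component. Any path can be perturbed so that its points lie in basins, and (a) then applies to each change of basin.

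### 3.4.3 Reversing a jump

**Proposition 3.9.** *There is a constant $C$, independent of $\gamma$, such that the following holds for all small $\gamma$ and all $c$. Suppose that a move goes from a component $U$ of $\{f<c\}$ to another component $U'$. Then the components of $\{f<c+C\gamma^3\}$ containing $U$ and $U'$ either coincide or are joined by a move in the opposite direction.*

*Proof.* By the implicit function theorem and the Morse lemma, every point other than a saddle of index one has a neighbourhood that meets each set $\{f<c\}$ in a connected set. At a saddle $p$ of index one, the same holds for $c>f(p)$. For $c\le f(p)$ there are at most two local components, one in each *valley*, where the valleys are the two local components of $\{f<f(p)\}$.

By the Lebesgue number lemma, for small $\gamma$ the given move $(x,y)$ joins the two valleys of such a saddle. Put $p=0$ and take the first axis along the negative eigendirection. In the valleys $|x|\le C|x_1|$, and the sign of $x_1$ tells them apart. Since $|x_1-y_1|<\gamma$, both $x$ and $y$ are $O(\gamma)$.

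The gradient map is a diffeomorphism near $0$. Define $\hat x$ and $\hat y$ by
$$\nabla f(\hat x)=-\nabla f(x),\qquad \hat y-\hat x=-(y-x).\tag{3.5}$$
The length of the step and its angle with the gradient are unchanged, so $(\hat x,\hat y)$ is a move.

We have $\hat x=-x+O(\gamma^2)$ and $\hat y=-y+O(\gamma^2)$. By Taylor's formula, $f<c+C\gamma^3$ on the segments $[-x,\hat x]$ and $[-y,\hat y]$. If $c+C\gamma^3>f(p)$, the two components have merged. Otherwise each segment lies in a single valley. Then $\hat x$ is in the valley of $y$ and $\hat y$ is in the valley of $x$, as required. □

**Theorem 3.10.** *Let $f$ be $C^3$ and Morse. There is a constant $C$ such that, for all small $\gamma$, every virtual energy satisfies*
$$\big|W(m)-W(m')-\big(f(m)-f(m')\big)\big|\le C\gamma^3\qquad(m,m'\in\mathcal M).$$

*Proof.* Let $\eta=C\gamma^3$ be the increment in Proposition 3.9. By (b), the ends of any edge with $H<c$ lie in one strong component of $\{H<c+\eta\}$. Hence $N_s(c+\eta)\le N_w(c)$, and
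$$\int(N_s-N_w)\,dc\le\int\big(N_s(c)-N_s(c+\eta)\big)\,dc=(|\mathcal M|-1)\eta.$$
Propositions 3.7 and 3.8 give the result. □

In particular, for a fixed $C^3$ Morse function and a sufficiently small fixed $\gamma$, slow cooling converges in probability to the set of global minima.

# Chapter 4. Examples

We construct a saddle that is easier to jump in one direction, and use it to make a lift. We then place lifts at all scales in a single function.

## 4.1 An asymmetric saddle

Write $x=(x_1,z)\in\mathbb R\times\mathbb R^{d-1}$ and $a_0=\frac12\tan(\pi-\alpha)$. For a large constant $M$, put
$$F=Q+\Theta,\qquad Q=-x_1^2+M|z|^2,\qquad \Theta=M^2x_1|z|^2-3a_0^2x_1^3.$$
Near the origin, $F$ has a left valley ($x_1<0$) and a right valley ($x_1>0$). A *crossing* is a move from one to the other. Let $c_+$ be the infimum of the heights of crossings from left to right, and $c_-$ the infimum from right to left.

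**Proposition 4.1.** *For $M$ large enough there is a $\kappa>0$ such that, for all small $\gamma$,*
$$c_-+\kappa\gamma^3\le c_+<0.$$
*Both infima are approached by crossings with $F(x)=F(y)$.*

*Proof.* Write a crossing from left to right as $x=\gamma(-s,a/M)$, $y=\gamma(t,b/M)$, with $s,t>0$. For the quadratic part,
$$\gamma^{-2}Q(x)=-s^2+|a|^2/M,\qquad \gamma^{-2}Q(y)=-t^2+|b|^2/M,\qquad \nabla Q(x)=2\gamma(s,a).$$
The angle condition says that $y-x$ makes an angle greater than $\pi-\alpha$ with the gradient.

*Locating the low crossings.* Take $b=0$, $|a|=2a_0s$, $s+t=1-4a_0^2/M^2$ and $Q(x)=Q(y)$. This is a crossing for $Q$, of height $\gamma^2h_M$, where
$$h_M=-\tfrac14+\frac{a_0^2}{2M}+O(M^{-2}).$$
For fixed $M$ and small $\gamma$, this pair and its reflection are crossings for $F$ of height at most $\gamma^2h_M+C_M\gamma^3$. Call any crossing that obeys this bound *low*.

As $\gamma\to0$, every limit $(s,t,a,b)$ of low crossings from left to right satisfies the non-strict angle condition for $Q$, together with
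$$s+t\le1,\qquad s^2-|a|^2/M\ge-h_M,\qquad t^2-|b|^2/M\ge-h_M.$$
It follows that $s,t=\frac12+O(1/M)$ and $s^2+t^2\le\frac12+O(M^{-2})$. Adding the last two displayed inequalities gives $|a|^2+|b|^2\le a_0^2+O(1/M)$. The direction of $y-x$ is therefore within $O(1/M)$ of the first axis, and the angle condition gives $|a|\ge a_0-O(1/M)$. Thus, uniformly over these limits,
$$s,t\to\tfrac12,\qquad |a|\to a_0,\qquad b\to0\qquad(M\to\infty).\tag{4.1}$$
The same holds from right to left, after reflection.

*Comparing the two directions.* Apply (3.5) to a low crossing from left to right. Then $\hat x=-x+e$ and $\hat y=-y+e$, where $(\nabla^2Q)e=-2\nabla\Theta(x)+O(\gamma^3)$. By Euler's identity, up to errors $O(\gamma^4)$,
$$F(\hat x)-F(x)=4\Theta(x)=4\gamma^3\big(-s|a|^2+3a_0^2s^3\big),$$
$$\begin{aligned}F(\hat y)-F(y)&=2\langle y,\nabla\Theta(x)\rangle-2\Theta(y)\\&=2\gamma^3\big(t|a|^2-9a_0^2s^2t-2s\langle a,b\rangle-t|b|^2+3a_0^2t^3\big).\end{aligned}$$
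At the limiting values (4.1), both expressions equal $-a_0^2\gamma^3/2$. Fix $M$ large and then take $\gamma$ small. Every low crossing from left to right then yields a crossing from right to left that is lower by at least $a_0^2\gamma^3/4$.

*Equalizing the ends.* Consider a low crossing in either direction. If $F(y)<F(x)$, shorten the step until equality holds.

If $F(x)<F(y)$, define $x_\theta$ by $\nabla F(x_\theta)=e^{-\theta}\nabla F(x)$, and put $y_\theta=x_\theta+y-x$. These pairs are moves, and $dx_\theta/d\theta=-x_\theta+O(\gamma^2)$. While the crossing is low, (4.1) shows that $dF(x_\theta)/d\theta$ is close to $\gamma^2/2$ and $dF(y_\theta)/d\theta$ is close to $-\gamma^2/2$. So the height decreases until the two values meet. □

We fix this $M$. Any smooth nondegenerate saddle $p$ of index one can be given the local form $f(p)+F(x-p)$, with either valley as the left one, by composing $f$ with a diffeomorphism supported near $p$. The Morse lemma provides the germ of this diffeomorphism. Reflections of the Morse coordinates adjust the valleys and the orientation, and an orientation-preserving germ extends with compact support [19, Chapter 8].

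**Theorem 4.2.** *There are a smooth Morse function $f$ with exactly two local minima $m_1,m_2$, of equal value, and a constant $\kappa>0$, such that*
$$W(m_2)-W(m_1)\ge\kappa\gamma^3$$
*for all small $\gamma$ and every virtual energy. For each small $\gamma$, a smooth perturbation of $f$ of size $O(\gamma^3)$ makes slow cooling converge in probability to a local minimum lying $\kappa\gamma^3/2$ above the optimum.*

*Proof.* Take a double well with equal minima, whose only other critical point is a saddle of the form $F$. Let the left valley lead to $m_1$. By (a), (b) and the first part of the proof of Proposition 3.9, $H(m_1,m_2)=c_+$ and $H(m_2,m_1)=c_-$. Proposition 3.8 gives
$$W(m_2)-W(m_1)=f(m_2)-f(m_1)+c_+-c_-.$$
Proposition 4.1 now proves the first assertion.

For the second, subtract $\frac12\kappa\gamma^3\chi$, where $\chi\ge0$ is a fixed smooth function with compact support in the right well that equals 1 near $m_2$. For small $\gamma$, the critical points and the crossings are unchanged. Now $m_2$ is the unique global minimum, but $W(m_2)>W(m_1)$. Propositions 3.8 and 3.2 show that the chain converges to $m_1$. □

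## 4.2 A lift

Fix a smooth $G:\mathbb R^d\to\mathbb R$ that equals $x_1$ outside $B(0,\frac12)$ and has exactly two critical points, both nondegenerate: a minimum, and a saddle $p$ of index one. This is the standard creation of a pair of critical points [18, §8].

Each regular level set of $G$ has exactly one unbounded component. Between the two critical values it also contains a sphere around the minimum. These spheres and the minimum fill a bounded component $\Omega\subset B(0,\frac12)$ of $\{G<G(p)\}$.

Arrange that $G=G(p)+F(x-p)$ near $p$, with the left valley in $\Omega$. Put $c_{\rm in}=G(p)+c_-$ and $c_{\rm out}=G(p)+c_+$.

**Proposition 4.3.** *There is a $\gamma_1>0$, depending only on $G$ and $\alpha$, with the following property. Suppose that $f=G$ on $B(0,1)\subset D$ and $\gamma\le\gamma_1$. Write a virtual energy as $W=w\circ f$ in the right valley. Then $w$ is constant on $[c_{\rm in},c_{\rm out}]$.*

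*Proof.* By Proposition 3.4, $W=w_\Omega\circ f$ on $\bar\Omega$, with $w_\Omega$ nondecreasing and 1-Lipschitz. Let $J$ be the stationary probability of a step out of $\Omega$. It equals the stationary probability of a step into $\Omega$.

For small $\gamma$, a move out of $\Omega$ of height below $G(p)$ is a crossing from left to right, as in the proof of Proposition 3.9. So every move out of $\Omega$ has height at least $c_{\rm out}$, and
$$J\le\int_{\bar\Omega}e^{-(c_{\rm out}-f)^+/T}d\pi_T.$$
By (3.2), $\limsup T\log J\le-w_\Omega(c_{\rm out})$.

By Proposition 4.1, there are moves into $\Omega$ whose ends share a level arbitrarily close to $c_{\rm in}$. Hence $\liminf T\log J\ge-w(c_{\rm in})$. There are also moves out of $\Omega$ whose ends share a level arbitrarily close to $c_{\rm out}$. By Proposition 3.4(i), $w(c_{\rm out})\le w_\Omega(c_{\rm out})$. Altogether,
$$w(c_{\rm out})\le w_\Omega(c_{\rm out})\le w(c_{\rm in}).$$
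Since $w$ is nondecreasing, it is constant on the interval. □

The proposition also applies to translated copies of $G$ that are rescaled in space and in value, provided that $\gamma$ is rescaled with space.

## 4.3 Failure of convergence below $C^d$

**Theorem 4.4.** *Let $d\ge2$, $\pi/2<\alpha<\pi$ and $1\le k<d$. There are $f\in C^k$ and $D$ as in Section 3.1, and constants $\delta,\gamma_0>0$, such that*
$$\mathbb P\big(f(X_n)\le f^*+\delta\big)\to0$$
*for every $\gamma<\gamma_0$, every proposal as in Section 3.1, every slow schedule and every starting point.*

*Proof.* We may assume $k>1$.

*Step 1: a template.* For a large integer $N$, put $\mu=1/N$. Choose $N+1$ disjoint closed balls $\bar B(b_i,r)$ inside $B(e_2/2,1/4)$, with $r$ of order $N^{-1/d}$. Since $k<d$, we can fix $N$ so large that
$$\mu<r^k,\qquad 3\mu<1.\tag{4.2}$$
Choose also disjoint closed balls $\bar B(b_i',\mu)$ near the first axis, where $b_i'$ has first coordinate $-\frac12+i\mu$ for $0\le i\le N$. Staggering their second coordinates makes them disjoint.

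By the disc theorem [19, Chapter 8], in a connected open subset of $\mathbb R^d$ with $d\ge2$, any two orientation-preserving embeddings of finitely many disjoint closed balls differ by a compactly supported diffeomorphism. So there is a diffeomorphism $\Psi$, supported in $\{|x|<0.9,\ x_2>-\frac14\}$, such that
$$\Psi(b_i+ry)=b_i'+\mu y\qquad(|y|\le1).$$
Its first coordinate $\Psi_1$ has no critical points.

By Proposition 4.1, the interval $[c_{\rm in},c_{\rm out}]$ has length at least some $\ell>0$ for all step bounds in $[r\gamma_1,\gamma_1]$. For a small $\rho$, choose disjoint closed balls $\bar B(g_j,\rho)$ in $\{|x|<0.9,\ x_2<-\frac14\}$, whose first coordinates $g_{j,1}$ run through $[-0.6,0.6]$ with spacing $\rho\ell$. This is again possible by staggering.

Let $\varphi$ equal $g_{j,1}+\rho\,G((x-g_j)/\rho)$ on these balls, and $\Psi_1$ elsewhere. Then $\varphi$ is smooth and equals $x_1$ near the unit sphere. For small $\rho$, it maps the unit ball into $[-1,1]$, and
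$$\bigcup_j\big(g_{j,1}+\rho\,[c_{\rm in},c_{\rm out}]\big)\supset[-\tfrac12,\tfrac12]\tag{4.3}$$
for all step bounds in $[r\gamma_1,\gamma_1]$.

*Step 2: the objective.* Start with a smooth symmetric double well, with minima $m_1,m_2$ and one saddle $p_0$. Make it affine on a small ball $B_0$ of regular points inside the first well, without creating critical points. Change coordinates by a similarity and rescale the values, so that $B_0$ is the unit ball and the function equals $x_1$ there. Finally, raise the second minimum slightly. The result $f_0$ satisfies
$$f_0(m_2)=f_0(m_1)+2\delta<-1,\qquad f_0(p_0)>1,\qquad 0<\delta<\tfrac14.$$
Let $D$ be a sublevel set at a level above $f_0(p_0)$.

The ball $B_0$ forms generation 0. Suppose that on each ball $B(b,r^n)$ of generation $n$ we have $f_n(b+r^ny)=v+\mu^ny_1$ for some constant $v$. Define
$$f_{n+1}(b+r^ny)=v+\mu^n\varphi(y)$$
there, and $f_{n+1}=f_n$ elsewhere. The images of the balls $B(b_i,r)$ form generation $n+1$, and $f_{n+1}$ has the required affine form on them.

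The $j$-th derivatives of $f_{n+1}-f_n$ are $O(\mu^nr^{-jn})$. By interpolation, $\|f_{n+1}-f_n\|_{C^k}\le C(\mu/r^k)^n$. By (4.2), $f_n$ converges in $C^k$ to a function $f$. We have $f(B_0)\subset[-1,1]$, so $f^*=f(m_1)$.

The construction has three further properties.

- The intervals $v+\mu^n[-\frac12,\frac12]$ of generation $n$ cover $[-\frac12,\frac12]$.
- Each level set of $f_n$ meets at most $3^n$ closed balls of generation $n$.
- On each such ball $|\nabla f|\le C(\mu/r)^n$. By Proposition 3.4(ii), any virtual energy $W$ oscillates there by at most $C\mu^n$.

*Step 3: the lifts act on a common slope.* Fix a gradient line of $f_0$ that runs through all levels of the first well and misses $B_0$. Such a line exists because $B_0$ was chosen small. Let $w(c)$ be the value of $W$ on this line at level $c$. Then $w$ is nondecreasing and 1-Lipschitz.

Let $c\in[-1,1]$ avoid the countably many critical values of the copies of $G$. In the first well, $\{f_n=c\}$ consists of one connected regular hypersurface $\Sigma_n$, together with spheres inside the copies of $\Omega$. This follows by induction, since composing with $\Psi$ preserves this description, and so does inserting $G$. The hypersurface $\Sigma_n$ meets the fixed gradient line. It also contains the points at level $c$ in the right valleys of all copies inserted so far.

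Outside the closed balls of generation $n$ we have $f=f_n$, so $W$ is locally constant on that part of $\Sigma_n$. The interval $W(\Sigma_n)$ is therefore covered by a countable set and $3^n$ intervals of length $C\mu^n$. Its length tends to zero, by (4.2).

Hence $W=w(c)$ at level $c$ in the right valley of every copy of $G$. By continuity this also holds at the excluded levels.

*Step 4: the wrong minimum is selected.* Let $\gamma\le\rho\gamma_1$, and choose $n$ with $\gamma/(\rho r^n)\in[r\gamma_1,\gamma_1]$. Apply Proposition 4.3 to all copies of $G$ inserted in passing from $f_n$ to $f_{n+1}$. By Step 3 and (4.3), $w$ is constant on each interval $v+\mu^n[-\frac12,\frac12]$ of generation $n$. It is therefore constant on $[-\frac12,\frac12]$.

The contours of the first well at levels outside $[-1,1]$ are unmodified, and $W=w\circ f$ on them. Consequently
$$W(p_0)-W(m_1)\le f(p_0)-f(m_1)-1.$$
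The second well is unmodified. By Propositions 3.4 and 3.5, for small $\gamma$,
$$W(p_0)-W(m_2)\ge f(p_0)-f(m_2)-\tfrac14.$$
Subtracting gives
$$W(m_1)\ge W(m_2)+\tfrac34-2\delta>\tfrac14.$$

The closed set $\{f\le f^*+\delta\}$ lies in the first well below level $-1$, and $W\ge W(m_1)$ on it. Every virtual energy is therefore positive on this set, so its $\pi_T$-mass tends to zero. Proposition 3.2 completes the proof. □

# Chapter 5. Conclusions and Future Studies

## 5.1 Summary of results

In the set-up of Section 3.1, Theorems 3.6 and 4.4 show that annealing in an obtuse gradient cone is consistent for all $C^k$ objectives exactly when $k\ge d$. The threshold is the same for every half-angle in $(\pi/2,\pi)$, although uniform proposals on the whole ball need no such smoothness. For $C^3$ Morse functions, Theorems 3.10 and 4.2 identify $\gamma^3$ as the sharp order of the distortion between local minima.

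## 5.2 Limitations and further study

The temperature tends to zero before the step bound does. We give no finite-time estimates, and the constant $R$ in (3.1) is not optimized. The proposal is time-homogeneous and allows all step lengths in $(0,\gamma)$. Steps of one fixed length are not covered. The boundary of $D$ is a level set, so active constraints are not covered either.

Theorem 3.6 gives no rate. It would be of interest to find the worst-case order of the error in $\gamma$ over a bounded class of $C^k$ functions with $k\ge d$.
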